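# Finite termination and worst-case complexity of the projected gradient method for controllability maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato and Takeda maximized the trace of the controllability Gramian under sparsity and box constraints by a projected gradient method. For small step sizes, they proved convergence to a stationary point at a locally linear rate. We prove that the method reaches its limit exactly after finitely many iterations, for every step size and initial point. We also give explicit global bounds, independent of the initial point: accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ iterations. For $n$ states and sparsity parameter $s\le n$, the worst-case iteration count is $2^{\Theta(s)}$ up to polynomial factors. The lower bound holds with the original step size and a Hessian of condition number at most $7$. For positive systems, the exponential factor disappears. For generic data, the terminal point is a strict local minimizer with entries in $\{0,\pm1\}$.

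## I. Introduction

How easily a large network can be steered depends on where its inputs enter. For the linear model
$$\dot x(\tau)=Ax(\tau)+Bu(\tau),\tag{1}$$
the matrix $A\in\mathbb R^{n\times n}$ is given by the network, and $B\in\mathbb R^{n\times m}$ is to be chosen.

The authors of [1] chose $B$ by maximizing the trace of the controllability Gramian over matrices with bounded entries, at most $s$ of which are nonzero. Their main result [1, Theorem 2] states that a projected gradient method with a small step size converges to a stationary point at a locally linear rate. Its proof uses the Kurdyka–Łojasiewicz theory of [2], [3]. It gives neither the rate constant nor the iteration at which the rate takes effect.

Related guarantees are also asymptotic. The authors of [4] proved a linear rate for a difference-of-convex algorithm in indefinite quadratic programming. The authors of [5] obtained a local linear rate for convex objectives under a sparsity constraint. Closest to our setting, the authors of [6] allowed arbitrarily large steps for maximizing a convex function over a compact convex set, and proved that accumulation points are stationary. Finite termination is classical for concave minimization methods that move between vertices [7], and gradient projection identifies the active constraints under nondegeneracy [8]. However, the feasible set in [1] is nonconvex, the iterates need not be vertices, and the limit can be degenerate.

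In this paper, we compare each iterate with an earlier iterate on the same face of the feasible set. The contributions are the following.

- The method of [1] terminates for every step size, initial point, and tie-breaking rule. The number of steps of length at least $\varepsilon$ is $O(\log(1/\varepsilon))$ with explicit constants (Theorem 1), whereas the usual descent argument gives $O(\varepsilon^{-2})$.
- The worst-case dependence on $s\le n$ is $2^{\Theta(s)}$, up to polynomial factors (Theorems 2 and 5). For positive systems, a fixed point is reached without this factor (Theorem 4).
- For almost all weights on a strongly connected network and all but countably many step sizes, the terminal point is a strict local minimizer with exactly $s$ entries $\pm1$ (Theorem 3). Such sign vectors were observed numerically in [1].

Section II recalls the problems and the algorithm. Section III proves the positive results, Section IV constructs the worst-case examples, and Section V concludes.

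*Notation:* We write $\langle X,Y\rangle={\rm tr}(X^\top Y)$, $\|X\|_F$ for the Frobenius norm, and $\|X\|_0$ for the number of nonzero entries. Matrix inequalities and the positive part $(\cdot)_+$ are entrywise. The vector of ones is $\mathbf 1$.

## II. Problem settings

Fix $T>0$ and define the positive definite matrix
$$Q=Q(A,T):=\int_0^T e^{A^\top\tau}e^{A\tau}\,d\tau .$$
The trace of the controllability Gramian of (1) on $[0,T]$ is $-h(B)$, where $h(B):=-\langle B,QB\rangle$. Let $s\in\{1,\dots,nm\}$.

> **Problem 1:** Minimize $h$ over $\Omega_1:=\{B:\|B\|_0\le s,\ -1\le B_{ij}\le1\}$.

> **Problem 2:** For Metzler $A$ (nonnegative off the diagonal), minimize $h$ over $\Omega_2:=\{B\in\Omega_1:B\ge0\}$.

For a step size $1/t>0$, put $G:=(2/t)Q$, so that $\nabla h(B)=-tGB$. Let ${\rm P}$ be the set-valued Euclidean projection onto the feasible set.

> **Algorithm 1** ([1]): Choose $B_0\in\mathbb R^{n\times m}$. In step $k=0,1,\dots$, compute $Y_k:=B_k+GB_k$ and take any $B_{k+1}\in{\rm P}(Y_k)$.

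The analysis in [1] requires $t>L:=2\,{\rm tr}\,Q$. We allow all $t>0$. Define
$$\mu:=\lambda_{\min}(G),\qquad \nu:=\lambda_{\max}(G),\qquad \kappa:=\nu/\mu,\qquad \varphi(B):=\langle B,GB\rangle .$$
Then $\kappa$ is the condition number of $Q$, and $0\le\varphi\le\nu s$ on $\Omega_1$. Because ${\rm tr}\,G=L/t$,
$$\nu\le L/t,\qquad 1/\mu\le n\kappa t/L.\tag{2}$$

Let $\Delta_k:=B_{k+1}-B_k$ and $\delta_k:=\|\Delta_k\|_F$. The matrix $t(Y_k-B_{k+1})$ is a proximal normal to the feasible set at $B_{k+1}$, and
$$\nabla h(B_{k+1})+t(Y_k-B_{k+1})=-t(I+G)\Delta_k .$$
Thus $B_{k+1}$ has stationarity residual at most $t(1+\nu)\delta_k$, and it is stationary if $\delta_k=0$. We measure complexity by
$$K_\varepsilon:=\sup\{K\ge0:\ \delta_1,\dots,\delta_K\ge\varepsilon\}.$$

For Problem 1, the projection keeps $s$ entries of largest modulus, clips them to $[-1,1]$, and sets the others to zero [1, Theorem 3]. Indeed, keeping an entry $y$ reduces the squared distance by $y^2-(|y|-1)_+^2$, which increases strictly with $|y|$.

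Let $\Gamma_k$ be the set of $s$ indices kept in step $k$, and let $F_k\subset\Gamma_k$ consist of those with $|(Y_k)_{ij}|<1$. Let $\Sigma_k$ equal ${\rm sign}(Y_k)$ on $\Gamma_k\setminus F_k$ and zero elsewhere. Then
$$B_{k+1}=\Sigma_k+\Pi_{F_k}(Y_k),\tag{3}$$
where $\Pi_F$ sets the entries outside $F$ to zero. We call $(\Gamma_k,\Sigma_k)$ the *pattern* of step $k$. It determines $F_k$, and there are at most
$$N:=\binom{nm}{s}3^s$$
patterns.

*Remark 1:* If $A$ is Metzler, then $e^{A\tau}\ge0$ and hence $G\ge0$. The projections of a nonnegative matrix onto $\Omega_1$ and $\Omega_2$ coincide. Therefore, each step $k\ge1$ for Problem 2 is also a step for Problem 1, and (3) applies to it. The same holds for step $0$ if $B_0\ge0$.

## III. Finite termination for Problems 1 and 2

In this section, $\{B_k\}$ is any sequence generated by Algorithm 1. We start with the standard ascent estimate.

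**Lemma 1.** For $k\ge1$, we have $2\langle GB_k,\Delta_k\rangle\ge\delta_k^2$ and
$$\varphi(B_{k+1})-\varphi(B_k)\ge(1+\mu)\delta_k^2 .$$

*Proof:* Because $B_k$ is feasible, $\|B_{k+1}-Y_k\|_F\le\|B_k-Y_k\|_F$, that is, $\|\Delta_k-GB_k\|_F\le\|GB_k\|_F$. Squaring gives the first claim. The second follows from $\varphi(B_{k+1})-\varphi(B_k)=2\langle GB_k,\Delta_k\rangle+\varphi(\Delta_k)$. $\Box$

The next lemma is the main tool. It shows that a step multiplies the excess of $\varphi$ over its value at a suitable comparison point.

**Lemma 2.** Let $k\ge1$ and $w\ge1$, and let $C$ satisfy
$$\langle Y_k-B_{k+1},\,C-B_{k+1}\rangle\ge-(w-1)\,\delta_k\,\|C-B_{k+1}\|_F .\tag{4}$$
Then
$$\varphi(B_{k+1})-\varphi(C)\ge\Big(1+\frac{\mu}{w^2}\Big)\big(\varphi(B_k)-\varphi(C)\big).$$

*Proof:* Put $\rho:=\|C-B_k\|_F$. From $GB_k=(Y_k-B_{k+1})+\Delta_k$ and (4),
$$\langle GB_k,C-B_{k+1}\rangle\ge-w\delta_k\|C-B_{k+1}\|_F\ge-w\delta_k(\rho+\delta_k).$$
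Using Lemma 1 and then minimizing over $\rho$, we obtain
$$\begin{aligned}
\varphi(C)-\varphi(B_k)&=2\langle GB_k,\Delta_k\rangle+2\langle GB_k,C-B_{k+1}\rangle+\varphi(C-B_k)\\
&\ge-(2w-1)\delta_k^2-2w\delta_k\rho+\mu\rho^2\\
&\ge-\big(2w-1+w^2/\mu\big)\delta_k^2 .
\end{aligned}$$
Because $2w-1\le w^2$, Lemma 1 gives
$$\frac{\mu}{w^2}\big(\varphi(B_k)-\varphi(C)\big)\le(1+\mu)\delta_k^2\le\varphi(B_{k+1})-\varphi(B_k).$$
Adding $\varphi(B_k)-\varphi(C)$ to both sides proves the claim. $\Box$

To count steps, define
$$R_w(\varepsilon):=1+\frac{\log(1+\nu s/\varepsilon^2)}{\log(1+\mu/w^2)} .$$

**Lemma 3.** Let $1\le k_1<\dots<k_r$ with $r\ge2$ and $\delta_{k_2}\ge\varepsilon>0$. Suppose that (4) holds with $C=B_{k_1+1}$ for $k=k_3,\dots,k_r$. Then $r\le R_w(\varepsilon)$.

*Proof:* By Lemma 1, $e_k:=\varphi(B_k)-\varphi(C)$ is nondecreasing and nonnegative for $k>k_1$, and $e_{k_2+1}\ge(1+\mu)\varepsilon^2$. For $i\ge3$, Lemma 2 gives
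$$e_{k_i+1}\ge(1+\mu/w^2)e_{k_i}\ge(1+\mu/w^2)e_{k_{i-1}+1}.$$
Hence $(1+\mu/w^2)^{r-1}\varepsilon^2\le e_{k_r+1}\le\nu s$. $\Box$

Lemma 3 yields the following strengthening of [1, Theorem 2].

**Theorem 1.** Consider Problem 1 or 2, with any $t>0$ and any $B_0$.

(a) There is a stationary point $B^*$ such that $B_k=B^*$ for all sufficiently large $k$.

(b) For every $\varepsilon>0$, the number of $k\ge1$ with $\delta_k\ge\varepsilon$ is at most
$$NR_1(\varepsilon)=\binom{nm}{s}3^s\left(1+\frac{\log(1+\nu s/\varepsilon^2)}{\log(1+\mu)}\right).$$

*Proof:* Suppose that steps $l$ and $k$ have the same pattern. By (3), $B_{l+1}-B_{k+1}$ vanishes outside $F_k$, while $Y_k-B_{k+1}$ vanishes on $F_k$. Thus (4) holds with $w=1$ and $C=B_{l+1}$. By Lemma 3, each pattern occurs in at most $R_1(\varepsilon)$ steps of length at least $\varepsilon$. This proves (b).

If infinitely many steps had positive length, infinitely many of them, say $1\le k_1<k_2<\cdots$, would share a pattern. This contradicts Lemma 3 with $\varepsilon=\delta_{k_2}$. Hence $\delta_k=0$ for all large $k$, which proves (a). $\Box$

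*Remark 2:* The same proof applies to any differentiable strongly concave $h$ on any finite union of polytopes. With $\varphi=-(2/t)h$, the lemmas use only
$$\varphi(C)\ge\varphi(B)+\langle\nabla\varphi(B),C-B\rangle+\mu\|C-B\|_F^2 .$$
As the pattern of step $k$, take a face that contains $B_{k+1}$ in its relative interior. Then $Y_k-B_{k+1}$ is orthogonal to this face. The number of faces replaces $N$, and $\max\varphi-\min\varphi$ on the feasible set replaces $\nu s$.

*Remark 3:* The time of exact termination cannot be bounded independently of $B_0$. For $n=m=s=1$, we have $B_k=(1+\mu)^kB_0$ until the iterate reaches $\pm1$.

### A. A bound with exponent linear in $s$

For $s\ll n$, the factor $N$ is of order $(nm/s)^s2^{O(s)}$. Changes of support can be counted without enumerating the supports, and this removes the factor $(nm/s)^s$.

**Theorem 2.** Under the assumptions of Theorem 1,
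$$K_\varepsilon\le M+4s\min\{\nu,\kappa\}M^2,\qquad M:=2\cdot4^s\,R_1(\varepsilon)\,R_{2\sqrt s}(\varepsilon).$$
In particular, for a fixed ratio $t/L$ and $\varepsilon\le1$, $K_\varepsilon$ is at most $16^s$ times a polynomial in $s$, $n$, $\kappa$, and $\log(1/\varepsilon)$.

*Proof:* Divide the steps $1,\dots,K_\varepsilon$ into consecutive blocks. A block starting at step $p$ ends at the first step $q\ge p$ such that $\|B_{q+1}-B_p\|_F\ge1/2$ or $q=K_\varepsilon$. Call the steps $p\le k<q$ *inner*.

First, we show that a block has at most $M$ steps. For an inner step, both $B_k$ and $B_{k+1}$ are at distance less than $1/2$ from $B_p$. Hence $\delta_k<1$. Moreover, wherever $\Sigma_k$ is nonzero, $B_p$ is nonzero and has the same sign. Thus $\Sigma_k$ takes at most $2^s$ values on the inner steps.

Call an inner step $k>p$ a *switch* if $\Gamma_k\ne\Gamma_{k-1}$. For a switch, take $(i,j)\in\Gamma_k\setminus\Gamma_{k-1}$. Then $(B_k)_{ij}=0$, so $|(B_{k+1})_{ij}|\le\delta_k<1$. This entry was not clipped, and so $|(Y_k)_{ij}|\le\delta_k$. Because $\Gamma_k$ contains the largest entries, all entries of $Y_k$ outside $\Gamma_k$ have modulus at most $\delta_k$.

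Now let $C=B_{l+1}$, where $\Sigma_l=\Sigma_k$. The matrix $C-B_{k+1}$ vanishes on $\Gamma_k\setminus F_k$, and $Y_k-B_{k+1}$ vanishes on $F_k$. Outside $\Gamma_k$, the matrix $B_{k+1}$ vanishes and $C$ has at most $s$ nonzero entries. Therefore,
$$|\langle Y_k-B_{k+1},C-B_{k+1}\rangle|\le\sqrt s\,\delta_k\|C-B_{k+1}\|_F,$$
and (4) holds with $w=2\sqrt s$. Applying Lemma 3 to each value of $\Sigma_k$ shows that the block has at most $2^sR_{2\sqrt s}(\varepsilon)$ switches.

The switches divide the inner steps into runs on which $\Gamma_k$ is constant. A run contains at most $2^s$ patterns and hence, as in Theorem 1, at most $2^sR_1(\varepsilon)$ steps. The block therefore has at most
$$1+\big(1+2^sR_{2\sqrt s}(\varepsilon)\big)2^sR_1(\varepsilon)\le M$$
steps.

Next, we count the blocks. In each block except the last, $\sum\delta_k\ge1/2$, and so $\sum\delta_k^2\ge1/(4M)$. By Lemma 1, there are at most $4M\nu s/(1+\mu)\le4Ms\min\{\nu,\kappa\}$ such blocks. This proves the bound. The last assertion follows from (2) and $1/\log(1+\mu/w^2)\le1+w^2/\mu$. $\Box$

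### B. The terminal point for Problem 1

Stationarity alone is a weak guarantee. For example, let $m=1$ and $s=n\ge2$, and let $i$ maximize $(Q^{-1})_{ii}$. Divide the $i$th column of $Q^{-1}$ by $(Q^{-1})_{ii}$. The result is a fixed point of Algorithm 1 for every $t$. Yet it has the *smallest* Gramian trace on the boundary of the box, because $\min\{B^\top QB:|B_j|=1\}=1/(Q^{-1})_{jj}$.

Results on avoiding saddle points such as [9] use invertibility of the iteration map, which the projection destroys. We use instead the polynomial dependence of the iterates on the step size. Fix $B_0$, and let $\mathcal V$ be the finite set of vectors in $\mathbb R^n$ whose entries are $0$, $\pm1$, or entries of $B_0$. Consider the following conditions, of which the second implies the first.

- **(G1)** $(Qv)_i\ne0$ whenever $v\in\mathcal V$ and $v_i\ne0$.
- **(G2)** $(Qv)_i\ne0$ for all $i$ and all $v\in\mathcal V\setminus\{0\}$.

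**Lemma 4.** (a) For every $A$, (G1) holds for all $T>0$ outside a discrete set.

(b) Fix $T$ and a strongly connected directed graph on $n$ nodes. Let $\mathcal A$ be the space of matrices whose off-diagonal entries vanish outside its edges. Then (G2) holds for almost every $A\in\mathcal A$.

*Proof:* The function $T\mapsto(Q(A,T)v)_i$ is entire and has derivative $v_i$ at $0$. This proves (a).

For (b), it suffices to show that the analytic function $A\mapsto(Q(A,T)v)_i$ vanishes identically on $\mathcal A$ only if $v=0$. For each diagonal sign matrix $S$, we have $S\mathcal AS=\mathcal A$ and $Q(SAS,T)=SQ(A,T)S$. Identical vanishing thus gives $\sum_lS_{ll}Q_{il}v_l=0$ for all $S$. Hence $Q_{il}v_l=0$ for all $l$ and all $A\in\mathcal A$. When $A$ is the adjacency matrix, all entries of $Q$ are positive. Thus $v=0$. $\Box$

**Theorem 3.** Consider Problem 1 under (G1). For all $t>0$ outside a countable set, every sequence generated from $B_0$ has the following properties.

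(a) Its terminal point $B^*$ has entries in $\{0,\pm1\}$.

(b) If (G2) holds and $B_0$ has at least $s/n$ nonzero columns, then $\|B^*\|_0=s$ and $B^*$ is a strict local minimizer.

For $m=1$, the condition on $B_0$ is just $B_0\ne0$, as in [1].

*Proof:* Put $\eta:=2/t$. For any finite sequence of patterns, define
$$X_0(\eta):=B_0,\qquad X_{k+1}(\eta):=\Sigma_k+\Pi_{F_k}\big(X_k(\eta)+\eta QX_k(\eta)\big).$$
These matrices are polynomials in $\eta$, and the columns of $X_k(0)$ belong to $\mathcal V$. Over all finite sequences, the entries of the matrices $QX_k(\eta)$ form a countable family of polynomials. We exclude the roots of its nonzero members.

Take a remaining $\eta$, a generated sequence, and $K$ with $B_K=B_{K+1}=B^*$. With the patterns of this sequence, $B^*=X_{K+1}(\eta)$. By (3), $QB^*$ vanishes on $F_K$. The corresponding polynomials are therefore identically zero, and $QX_{K+1}(0)$ vanishes on $F_K$. By (G1), $X_{K+1}(0)$ vanishes on $F_K$, so it equals $\Sigma_K$.

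Now $U:=B^*-\Sigma_K$ is supported on $F_K$, and $QU$ vanishes there. Hence $\langle U,QU\rangle=0$ and $B^*=\Sigma_K$, which proves (a). On the support of $B^*$, we have $B^*_{ij}(Y_K)_{ij}\ge1$, and so $B^*_{ij}(QB^*)_{ij}\ge0$. By (G1), there is $\gamma>0$ such that
$$B^*_{ij}(QB^*)_{ij}\ge\gamma\quad\text{whenever }B^*_{ij}\ne0.\tag{5}$$

For (b), let $m_k$ be the number of nonzero columns of $B_k$. Because $I+G$ is invertible, $Y_k$ also has $m_k$ nonzero columns. If step $k$ discards no nonzero entry, then $m_{k+1}=m_k$. Otherwise, $\|B_{k+1}\|_0=s$. By induction, $nm_k\ge s$ for all $k$.

Suppose that $\|B^*\|_0<s$. Then $Y_K$ has a zero entry in $\Gamma_K$, and so it vanishes outside $\Gamma_K$. Hence $QB^*$ vanishes wherever $B^*$ does. By (G2), a nonzero column of $B^*$ then has no zero entry. This gives $\|B^*\|_0=nm_K\ge s$, a contradiction.

Because $\|B^*\|_0=s$, every feasible $B\neq B^*$ close to $B^*$ has the same support, and $B^*_{ij}(B-B^*)_{ij}\le0$. By (5),
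$$h(B)-h(B^*)\ge2\gamma\|B-B^*\|_F-\lambda_{\max}(Q)\|B-B^*\|_F^2>0 .\qquad\Box$$

### C. The termination time for Problem 2

For positive systems, monotonicity gives a much smaller bound.

**Theorem 4.** Consider Problem 2. Let $B_0\ge0$ have at least $s$ entries that are at least $\beta\in(0,1]$, and put
$$k_0:=\max\left\{1,\left\lceil\frac{\log(1/\beta)}{\log(1+\mu)}\right\rceil\right\}.$$
For $k\ge k_0$, $B_k$ is a $0$–$1$ matrix with exactly $s$ ones. At most $\frac s2\min\{\nu,\kappa\}$ of the steps $k\ge k_0$ have positive length. In particular, if $t>L$, then $B_{k+1}=B_k$ for some $k\le k_0+s/2$.

*Proof:* Because $G\ge0$ and $G_{ii}\ge\mu$, we have $Y_k\ge(1+\mu)B_k$. The $s$th largest entry $\beta_k$ of $B_k$ thus satisfies $\beta_{k+1}\ge\min\{1,(1+\mu)\beta_k\}$. This proves the first claim.

For $k\ge k_0$, a step of positive length has $\delta_k^2\ge2$. By Lemma 1, there are at most $\nu s/(2(1+\mu))$ such steps. Finally, $t>L$ implies $\nu<1$ by (2). $\Box$

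## IV. Worst-case examples

This section shows that an exponential factor is unavoidable for Problem 1, at every ratio $t/L$.

When the sparsity constraint is inactive, Algorithm 1 is the brain-state-in-a-box iteration [10]. Exponential transients are known for symmetric threshold networks [11], and gradient descent can be delayed exponentially by a chain of saddle points [12]. Our examples must achieve such a delay with a well-conditioned, strongly concave quadratic. We borrow two ideas. Each level restarts the preceding levels, as in the $k$-means examples of [13]. Geometrically separated weights make a symmetric coupling act essentially in one direction, as in [14].

Fix an integer $\ell\ge1$ and a number $\theta>0$, and set
$$a:=1+\theta,\quad d:=4\ell+1,\quad b:=a+2+\frac a\theta,\quad \omega:=\frac{ab}{\theta},\quad \zeta:=\frac{\theta}{50da^2},\quad \sigma:=\frac\zeta\omega .$$
Note that $\omega\ge b\ge a+2$ and $\sigma\le\zeta<1$. Let $J$ be a positive integer with
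$$a^{1-J}\le\sigma^{6\ell+1}.\tag{6}$$
We first construct a long trajectory of the auxiliary recursion
$$x_{k+1}=(ax_k+Wx_k-g)_+ .\tag{7}$$

**Lemma 5.** For each $j=0,\dots,\ell$, there are a recursion (7) in dimension $4j+1$, a diagonal matrix $D$, a vector $f$, and a trajectory $x_0,\dots,x_K$ with $K=1+(2^j-1)(J+4)$ such that the following hold.

1. $D_{ii}\in[\sigma^j,\sigma^{-2j}]$ and $g_i\in[\theta,b-1]$. The matrix $E:=DWD^{-1}$ is symmetric, has zero diagonal, and has entries of modulus at most $\zeta$.
2. $x_0$ is a $0$–$1$ vector, $x_K=0$, and all $x_k$ have entries in $[0,2]$. Moreover, $\|x_{k+1}-x_k\|_\infty\ge\theta a^{-J}$ for $k<K$.
3. $\|f\|_\infty\le1$, $f^\top x_{K-1}=1$, and $f^\top x_k\le0$ for $k\ne K-1$.

*Proof:* For $j=0$, take $W=0$, $g=a$, and $D=f=x_0=1$.

Given the objects for $j-1$, add four coordinates $r,y,z,p$. Their diagonal entries in $D$ are $\sigma^j,\sigma^{-2j},\sigma^{-2j},\sigma^{1-2j}$, respectively. The coordinate $r$ detects the end of the old trajectory and pushes $y$ and $z$ off an unstable equilibrium. Their fall produces one pulse in $p$, which restores $x_0$. With a prime denoting the next iterate, the new recursion is
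$$\begin{aligned}
x'&=\big(ax+Wx-g+(x_0+g)p+\xi r\big)_+,\\
r'&=\big(ar+(a+2)f^\top x-(a+1)+a\alpha(1-y)+\alpha(1-z)\big)_+,\\
y'&=\big(ay-\theta-a^{1-J}r-\sigma^2\omega p\big)_+,\\
z'&=\big(az-\theta-a^{-J}r+\sigma^2\omega p\big)_+,\\
p'&=\big(ap+\omega(z-y)-(b-1)+\chi^\top x\big)_+,
\end{aligned}$$
where
$$\xi_i:=(a+2)f_i\,\sigma^{2j}D_{ii}^{-2},\qquad \chi_i:=(x_0+g)_i\,\sigma^{4j-2}D_{ii}^2,\qquad \alpha:=a^{-J}\sigma^{-6j}.$$

First, we verify property 1. The coefficients were chosen so that $D_{uu}^2W_{uv}=D_{vv}^2W_{vu}$ for all coordinates $u,v$ of the new system. Hence the new $E$ is symmetric. Up to symmetry, its new entries satisfy
$$|E_{r,x_i}|\le(a+2)\sigma,\quad |E_{x_i,p}|\le b\sigma,\quad |E_{y,r}|,|E_{z,r}|\le\sigma,\quad |E_{p,y}|=|E_{p,z}|=\omega\sigma,$$
where we used (6). All of these are at most $\zeta$.

Put $\gamma:=(a+1)\alpha$. By (6), $\gamma\le2\sigma$. The choice of the constants gives
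$$|\xi_i|,\ |\chi_i|,\ \sigma^2\omega\le\zeta,\qquad 2\zeta\le\theta,\qquad 2d\zeta\le1,\qquad (a+1)\gamma\le1.\tag{8}$$
The new entries of $g$ are $a+1-\gamma$, $\theta$, $\theta$, and $b-1$, which lie in $[\theta,b-1]$.

Next, we claim that the new trajectory passes through the following states, in order.

| Row | State $(x,r,y,z,p)$ | Range |
|---|---|---|
| 1 | $(x_k,\,0,\,1,\,1,\,0)$ | $k=0,\dots,K-1$ |
| 2 | $(0,\,1,\,1,\,1,\,0)$ | |
| 3 | $(0,\,0,\,1-a^{i-J},\,1-a^{i-1-J},\,0)$ | $i=1,\dots,J$ |
| 4 | $(0,\,0,\,0,\,0,\,1)$ | |
| 5 | $(x_k,\,0,\,0,\,0,\,0)$ | $k=0,\dots,K-1$ |
| 6 | $(0,\,1+\gamma,\,0,\,0,\,0)$ | |
| 7 | $(0,\,0,\,0,\,0,\,0)$ | |

Using (8), we check the argument of $(\cdot)_+$ for each coordinate in rows 1–6.

- *Coordinate $x$.* In rows 1 and 5, it follows the old recursion. In rows 2, 3, and 6, each entry of the argument is at most $-\theta+2\zeta\le0$. In row 4, the argument is $x_0$.
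- *Coordinate $r$.* At $k=K-1$, the argument is $1$ in row 1 and $1+\gamma$ in row 5. In every other state, $f^\top x\le0$, so the argument is at most $a(1+\gamma)-(a+1)+\gamma\le0$.
- *Coordinates $y,z$.* In row 1, both arguments are $a-\theta=1$. In row 2, they are $1-a^{1-J}$ and $1-a^{-J}$. In row 3, they are $1-a^{i+1-J}$ and $1-a^{i-J}$, which are nonnegative for $i<J$ and nonpositive for $i=J$. In rows 4–6, they are at most $-\theta+\zeta<0$.
- *Coordinate $p$.* In row 3, the argument is $ba^{i-J}-(b-1)$. It equals $1$ for $i=J$ and is at most $1-b\theta/a\le0$ for $i<J$. In the other rows, $y=z$, so the argument is at most $a-(b-1)+2d\zeta<0$.

This proves the claim. The new trajectory has $2K+J+3$ steps, which agrees with the stated formula.

Each step either repeats an old step, changes $y$ by $\theta a^{i-J}$ within row 3, or changes $r$ or $p$ by at least $1$. Hence property 2 holds. Property 3 holds for the linear functional $(r-z)/(1+\gamma)$. $\Box$

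We now place this trajectory near a vertex of the box.

**Theorem 5.** Let $\ell\ge1$, $\min\{n,s\}\ge8\ell+2$, and $T,t,c>0$. There is $\varepsilon_0=\varepsilon_0(\ell,n,c)\in(0,1)$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, there are a symmetric $A$ and $B_0\in\Omega_1$ such that
$$t=cL,\qquad \kappa\le7,\qquad \frac1{4cn}\le\mu\le\frac1{2cn},$$
and every sequence generated by Algorithm 1 for Problem 1 satisfies
$$K_\varepsilon\ge\frac{2^\ell-1}{4}\cdot\frac{\log(1/\varepsilon)}{\log(1+\mu)} .$$
For fixed $c$, we can take $\log(1/\varepsilon_0)=O(\ell\log n)$.

*Proof:* Set
$$\theta:=\frac1{2cn},\qquad \varepsilon_0:=\sigma^{12\ell+4},\qquad J:=\left\lceil\frac{\log(1/\varepsilon)}{2\log a}\right\rceil .$$
For fixed $c$, we have $1/\sigma=O(n^4)$, which gives the last assertion. Moreover,
$$\sqrt\varepsilon/a\le a^{-J}\le\sqrt\varepsilon\le\sigma^{6\ell+2},\qquad \sigma\le\theta/a^2\le\min\{1/a,\theta/a\}.\tag{9}$$
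Thus (6) holds.

Apply Lemma 5 with $j=\ell$. Put $\hat D:=\sigma^{2\ell+1}D$, whose diagonal entries lie in $[\sigma^{3\ell+1},\sigma]$. Define $q:=(\theta I_d+E)\mathbf 1-\hat Dg$ and
$$G:=\begin{pmatrix}\theta I_d+E&{\rm diag}(q)&0\\ {\rm diag}(q)&3\theta I_d&0\\0&0&2\theta I_{n-2d}\end{pmatrix}.$$

First, we show that $G$ comes from a system with the stated properties. The spectral norm of $E$ is at most $d\zeta\le\theta/50$, and $|q_i-\theta|\le d\zeta+\sigma b\le\theta/25$. Replacing $E$ by $0$ and $q$ by $\theta\mathbf 1$ therefore changes $G$ by at most $3\theta/50$ in spectral norm. The resulting matrix has eigenvalues in $\{(2\pm\sqrt2)\theta,\,2\theta\}$. Hence
$$\theta/2\le\mu\le\theta,\qquad \nu\le7\theta/2 .$$

The function $\psi(\lambda):=\int_0^Te^{2\lambda\tau}d\tau$ maps $\mathbb R$ bijectively onto $(0,\infty)$. Thus the symmetric matrix $A:=\psi^{-1}(tG/2)$ satisfies $Q(A,T)=\psi(A)=tG/2$. Finally, $L/t={\rm tr}\,G=2\theta n=1/c$.

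Next, we identify the iterates. For $0\le k\le K$, let the first column of $B_k$ consist of the blocks $\hat Dx_k-\mathbf 1$, $\mathbf 1$, and $0$, and let its other columns be zero. The first block has entries in $[-1,-1+2\sigma]\subset[-1,0)$, so $B_k\in\Omega_1$. Because $E\hat D=\hat DW$, the first block of $(I+G)B_k$ is
$$(aI_d+E)(\hat Dx_k-\mathbf 1)+q=\hat D(ax_k+Wx_k-g)-\mathbf 1 .$$
For $k<K$, clipping it gives $\hat Dx_{k+1}-\mathbf 1$ by (7). The entries of the second block are at least $1+3\theta-|q_i|>1$, so they are clipped to $1$. All other entries vanish. Since $2d\le s$, no nonzero entry is discarded, and $B_{k+1}$ is the unique projection.

By Lemma 5 and (9), for $k<K$,
$$\delta_k\ge\sigma^{3\ell+1}\theta a^{-J}\ge\sigma^{3\ell+2}\sqrt\varepsilon\ge\varepsilon .$$
Hence $K_\varepsilon\ge K-1\ge(2^\ell-1)J$. The bound follows from $a=1+\theta\le(1+\mu)^2$. $\Box$

The upper and lower bounds combine as follows.

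**Corollary 1.** Fix the ratio $t/L$, for instance at the value $1.1$ used in [1]. Consider the worst case of $K_\varepsilon$ over all instances of Problem 1 with $\kappa\le7$ and all initial points.

(a) For $m=1$, $s=n$, and sufficiently small $\varepsilon$ (depending on $n$), it is $2^{\Theta(n)}\log(1/\varepsilon)$.

(b) For $s=s(n)\le n$ and $\varepsilon\le1$, it is bounded by a polynomial in $n$ and $\log(1/\varepsilon)$ if and only if $s=O(\log n)$.

*Proof:* The upper bounds follow from Theorems 1 and 2 together with (2). For the lower bounds, apply Theorem 5 with $\ell=\lfloor(s-2)/8\rfloor$ when $s\ge10$, taking $\varepsilon=\varepsilon_0$ in (b). $\Box$

## V. Conclusion

We showed that the projected gradient method of [1] terminates for every step size, and we replaced its local rate by explicit global bounds. For Problem 1, both the logarithmic dependence on the accuracy and the exponential dependence on the sparsity parameter are necessary. For generic data, the terminal point is a strict local minimizer, although it need not be globally optimal.

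The bases of the exponentials in our upper and lower bounds differ. Moreover, the examples in Section IV rely on exactly tuned data, and we do not know whether randomly perturbed instances admit a polynomial bound.
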